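# A Simple Combinatorial Approximation for Maximum k-Edge-Colored Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Max k-Edge-Colored Clustering problem (MAX-k-EC), the edges of a graph carry colors and positive weights. A vertex coloring earns the weight of an edge if both endpoints receive the color of that edge. Alhamdan and Kononov [5] proved that the best coloring can be approximated in polynomial time within a factor $\frac{49}{144}\approx 0.34$. We prove this theorem, with the factor $(1-\mathrm{e}^{-2})/2>0.43$, without linear programming or probability. The algorithm computes $k^2$ minimum cuts, and its analysis is one double count. We also give a short independent proof of the factor $\frac{49}{144}$ for the original algorithm of [5].

**Keywords:** Approximation algorithms · Minimum cut · Colored clustering

## 1 Introduction

This paper concerns the MAX-k-EC problem of Angel et al. [6]. An instance is an undirected graph $G=(V,E)$ in which every edge $e$ has a color $c(e)\in\mathcal C=\{1,\dots,k\}$ and a positive rational weight $w_e$. Under a coloring of the vertices, an edge $e$ is *stable* if both its endpoints have color $c(e)$. The task is to find a coloring whose stable edges have the largest total weight, denoted by $OPT$. The case $k=1$ is trivial, so we assume $k\ge 2$.

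Angel et al. [6] showed that the problem is NP-hard for three colors, solved it for two colors through independent sets in bipartite graphs, and obtained the ratio $\mathrm{e}^{-2}$ by randomized rounding of a linear program (LP). This approach was then refined several times. Ageev and Kononov [2] reached $\frac7{23}$, Alhamdan and Kononov [5] reached $\frac{49}{144}$, Ageev and Kononov [3] reached $0.3622$, and Crane et al. [8] reached $\frac{154}{405}$. Recently, Srinivasan, Srinivasan and Wu [13] obtained $(1-\mathrm{e}^{-2})/2$.

MAX-k-EC can also be viewed as an allocation problem, with colors as bidders and vertices as goods. It is then a special case of welfare maximization with hypergraph valuations of rank two, so Theorem 4.1 of Abraham et al. [1] already implies the ratio $\frac12$. Theirs is the simplest earlier proof known to us. It solves the same LP, applies the repeated random-threshold rounding of Kleinberg and Tardos [12], and bounds the probability that an edge is stable by conditioning on the first round that colors one of its endpoints.

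### 1.1 Our Contributions

In Section 2 we give a complete proof of the approximation theorem. The algorithm repeatedly takes the best combination of its current solution with one color class. The analysis compares this solution directly with an optimal coloring and uses only the fact that an edge has two endpoints. It needs no relaxation, LP solver, rounding or derandomization. The only result we import is that a minimum cut can be found in polynomial time [9]. Our contribution is the simpler proof, and we do not improve the ratio of [1].

The method adapts known ideas. Improving a solution one color at a time, and summing over the classes of an optimal solution, comes from the expansion moves of Boykov, Veksler and Zabih [7] for minimum-cost labeling. Gupta and Tardos [10] bound the number of steps of a related local search by a similar geometric decrease. Lemma 1 is the two-color reduction of [6], with the current solution playing the role of one color. For independent sets, this operation is the optimized crossover of Aggarwal, Orlin and Tai [4]. We know of no earlier use of this method to approximate MAX-k-EC.

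In [5] the factor $\frac{49}{144}$ is proved relative to the LP value and for one particular rounding algorithm. In Section 3 we recover both of these features. Section 2 does not depend on that section. The separate inapproximability result of [5] is not considered here.

## 2 Greedy Approximation Algorithm

Two edges *conflict* if they share a vertex and differ in color. A set of edges is *feasible* if it contains no conflicting pair. The stable edges of any coloring form a feasible set. Conversely, all edges of a feasible set $M$ become stable when each vertex covered by $M$ takes the common color of its edges in $M$. It therefore suffices to find a heavy feasible set.

Write $w(M)=\sum_{e\in M}w_e$, and let $E_i$ be the set of edges of color $i$.

**Algorithm 1** Algorithm MERGE

```
M := ∅
repeat k times
    Replace M by a heaviest feasible set that is contained
    in one of the sets M ∪ E_1, ..., M ∪ E_k.
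end repeat
return M
```

### 2.1 Analysis

The first lemma implements an iteration, and the second measures its progress.

**Lemma 1.** *If $M$ is feasible, then a heaviest feasible subset of $M\cup E_i$ can be found by one minimum cut computation.*

*Proof.* Both $M\setminus E_i$ and $E_i$ are feasible, so every conflict in $M\cup E_i$ is between some $e\in M\setminus E_i$ and some $f\in E_i$. Build a network with an arc $s\to e$ of capacity $w_e$ for each $e\in M\setminus E_i$, an arc $f\to t$ of capacity $w_f$ for each $f\in E_i$, and an arc $e\to f$ of infinite capacity for each conflict. Cutting the finite arcs of a set $D\subseteq M\cup E_i$ separates $s$ from $t$ exactly when $(M\cup E_i)\setminus D$ is feasible. Thus a minimum cut gives a lightest such $D$. ∎

**Lemma 2.** *If an iteration replaces $M$ by $M'$, then*
$$k\,w(M')\ \ge\ OPT+(k-2)\,w(M). \tag{1}$$

*Proof.* Let $V_i$ be the set of vertices of color $i$ in an optimal coloring. Let $O_i$ consist of the edges of $E_i$ with both endpoints in $V_i$, and let $A_i$ consist of the edges of $M$ with no endpoint in $V_i$. These two sets are feasible and have no vertex in common, so their union is a feasible subset of $M\cup E_i$. Hence
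$$w(M')\ \ge\ w(O_i)+w(A_i). \tag{2}$$
Sum (2) over the $k$ colors. The weights $w(O_i)$ add up to $OPT$. Every edge of $M$ has two endpoints, so it lies in at least $k-2$ of the sets $A_i$. This gives (1). ∎

**Theorem 1.** *Algorithm MERGE is deterministic, runs in polynomial time, and returns a feasible set of weight at least $\frac{1-\mathrm{e}^{-2}}{2}\,OPT\ge\frac{49}{144}\,OPT$.*

*Proof.* By Lemma 1, the algorithm amounts to $k^2$ minimum cut computations. Inequality (1) can be rewritten as
$$OPT-2w(M')\ \le\ \Big(1-\frac2k\Big)\big(OPT-2w(M)\big).$$
We start with $w(M)=0$, so after $k$ iterations
$$OPT-2w(M)\ \le\ \Big(1-\frac2k\Big)^k OPT\ \le\ \mathrm{e}^{-2}\,OPT. \qquad ∎$$

*Remark.* Running longer gives the ratio $\frac12$. Scale the weights to integers and perform $\lfloor\frac k2\ln w(E)\rfloor+1$ iterations, which is polynomial in the input size. Then the integer $OPT-2w(M)$ is less than $1$, so $w(M)\ge OPT/2$.

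## 3 LP Relaxation and Two-phase Rounding

The relaxation used in [5, 6] is
$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{e\in E}w_ez_e\\
\text{subject to}\quad&\textstyle\sum_{i\in\mathcal C}x_{vi}=1&&\forall v\in V,\\
&z_e\le\min\{x_{uc(e)},x_{vc(e)}\}&&\forall e=[u,v]\in E,\\
&x,z\ge0.
\end{aligned}$$
Let $(x^*,z^*)$ be an optimal solution and let $LP$ be its value. Every coloring gives a 0–1 solution, so $LP\ge OPT$. Although MERGE never solves this program, its guarantee holds relative to it.

**Corollary 1.** *Theorem 1 remains true with $LP$ in place of $OPT$.*

*Proof.* Inequality (2) holds for arbitrary vertex sets $V_i$. Take $V_i=\{v: x^*_{vi}\ge r\}$ with $r$ uniform in $(0,1)$. An edge $e\in E_i$ lies in $O_i$ with probability at least $z^*_e$. An edge $[u,v]\in M$ lies in $A_i$ with probability at least $1-x^*_{ui}-x^*_{vi}$. Taking expectations in (2) and summing over $i$ gives (1) with $LP$ in place of $OPT$. The rest of the proof is unchanged. ∎

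We now turn to Algorithm 2-PHLV of [5]. Let $p_{vi}$ be the largest value $z^*_e$ among the edges of color $i$ at $v$, or $0$ if there are none. Since $p_{vi}\le x^*_{vi}$, we have $\sum_i p_{vi}\le1$. A color $i$ is *heavy* for $v$ if $p_{vi}>\frac12$, so at most one color is heavy for $v$.

- **Phase I.** Draw independent uniform numbers $r_i\in(0,1)$ for $i\in\mathcal C$. Offer color $i$ to each vertex $v$ with $r_i\le p_{vi}$.
- **Phase II.** Each vertex independently selects one of its offers. The selection is uniform, except that if there are exactly two offers and one is heavy, the heavy one has probability $\frac13$. A vertex without offers is colored arbitrarily.

Fix a color $q$. Let $N$ be the number of colors other than $q$ offered to $v$. Let $g_v$ be the probability that $v$ selects $q$ when $q$ is offered, regarded as a function of $(r_i)_{i\ne q}$. Then
$$g_v\in\{\tfrac13,\tfrac12,\tfrac23\}\ \text{ if }N=1,\qquad g_v=\tfrac1{N+1}\ \text{ otherwise}. \tag{3}$$
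The three cases of the next lemma and their constants come from [2, 5]. Here each follows from one elementary inequality, with no multivariate minimization.

**Lemma 3.** *For every vertex $v$, $\mathbb E[g_v]\ge\frac7{12}$.*

*Proof.* Suppose $q$ is heavy for $v$. Then $g_v\ge1-\frac23N$ and $\mathbb E[N]\le\frac12$, so $\mathbb E[g_v]\ge\frac23$.

Suppose a color $h\ne q$ is heavy for $v$, and put $p=p_{vh}$. Let $H$ indicate that $h$ is offered, and put $N'=N-H$. Then $g_v\ge(1-\frac H3)(1-\frac{N'}2)$, since equality holds for $N'\le1$ and the right side is nonpositive otherwise. The variables $H$ and $N'$ are independent and $\mathbb E[N']\le1-p$, so
$$\mathbb E[g_v]\ \ge\ \Big(1-\frac p3\Big)\frac{1+p}2=\frac{4-(1-p)^2}6\ \ge\ \frac58 .$$

Suppose no color is heavy for $v$. Then $g_v=\frac1{N+1}=\int_0^1(1-y)^N\,dy$. As $0\le 2p_{vi}\le1$, Bernoulli's inequality gives $1-yp_{vi}\ge(1-\frac y2)^{2p_{vi}}$ for $y\in[0,1]$. Therefore
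$$\mathbb E[g_v]=\int_0^1\prod_{i\ne q}(1-yp_{vi})\,dy\ \ge\ \int_0^1\Big(1-\frac y2\Big)^2dy=\frac7{12}. \qquad ∎$$

We combine the two endpoints by Harris's inequality [11]: *bounded, coordinatewise nondecreasing functions $f,g$ of finitely many independent real random variables satisfy $\mathbb E[fg]\ge\mathbb E[f]\,\mathbb E[g]$.* For one variable $r$, this follows by expanding $\mathbb E[(f(r)-f(r'))(g(r)-g(r'))]\ge0$, where $r'$ is an independent copy of $r$. The general case follows by averaging out one variable at a time, which preserves monotonicity in the others.

**Theorem 2.** *The expected weight of the stable edges produced by Algorithm 2-PHLV is at least $\frac{49}{144}\,LP\ge\frac{49}{144}\,OPT$.*

*Proof.* Let $e=[u,v]$ have color $q$. The event $r_q\le z^*_e$ has probability $z^*_e$, is independent of the other $r_i$, and ensures that $q$ is offered to both $u$ and $v$. Increasing an $r_i$ with $i\ne q$ can only withdraw offers, so by (3) the functions $g_u$ and $g_v$ are nondecreasing. Harris's inequality and Lemma 3 give
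$$\Pr[e\text{ is stable}]\ \ge\ z^*_e\,\mathbb E[g_ug_v]\ \ge\ z^*_e\,\mathbb E[g_u]\,\mathbb E[g_v]\ \ge\ \frac{49}{144}\,z^*_e .$$
Multiply by $w_e$ and sum over all edges. ∎

## 4 Conclusion

The approximation theorem of [5] follows, with a better constant and a deterministic algorithm, from minimum cuts and the counting inequality (1). The same argument bounds the integrality gap of the LP. Two questions arise from this approach.

- Can the ratio $\frac{49}{144}$ be reached by an equally simple rule that computes no minimum cuts?
- Can a richer set of moves give a constant ratio above $\frac12$ for all $k$?
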